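\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Random Edge Costs Make Learned Connected Graphs Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph learned from data should be both connected and sparse. Connectedness can be imposed by a linear matrix inequality, but the resulting convex problem may have only dense solutions. In this article, we show that independent noise in the edge costs removes this difficulty. If arbitrary costs are multiplied by suitable noise of relative size $1/p$, then with overwhelming probability every exact solution on $N$ nodes has $O(p^2N)$ edges. This order is optimal. The bound needs no sparsity penalty, thresholding or rounding, and it holds simultaneously for all connectivity constraints and penalties that are monotone in the Laplacian. For two-sided constraints, we show that a single randomly weighted $\ell_1$ minimization returns a $(1\pm\gamma)$ spectral approximation with the optimal $O(N/\gamma^2)$ edges. Both results follow from a bound on the number of tight constraints in a semidefinite program which is linear, rather than quadratic, in the matrix dimension. We apply the results to distributed consensus, learning from smooth signals and the graphical LASSO.
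\end{abstract}

\section{Introduction}

Weighted graphs are selected by convex optimization in distributed averaging \cite{bdx}, graphical modeling \cite{glasso} and signal processing on graphs \cite{kalofolias}. In these problems one wants few edges without losing connectedness. Sundin, Venkitaraman, Jansson and Chatterjee \cite{sundin} showed how to enforce connectedness by a convex constraint. Sparsity has remained without a guarantee. The $\ell_1$-norm is constant on the feasible set of their learning problem, and it also fails to promote sparsity in Laplacian likelihood models \cite{ying}. Recent work on sparse connected graphs uses an $\ell_0$ penalty and greedy search \cite{oce}.

Nevertheless, the graphs computed in \cite{sundin} have few significant edges. Chandrasekaran, Parrilo and Willsky \cite{cpw} also obtained sparse graphs when they optimized random linear functions under a lower bound on the Fiedler value. They asked how this procedure behaves for large graphs and for which constraint sets it succeeds. In this article we prove that sparsity is a general consequence of randomness in the edge costs.

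\subsection{Preliminaries and notations}

Let $\mathcal E$ be a set of $m$ allowed edges on the nodes $[N]$, where $N\ge2$, and let $\delta_i$ be the $i$'th unit vector. For $e=\{i,j\}$ we put $L_e=(\delta_i-\delta_j)(\delta_i-\delta_j)^\top$. A graph is a weight vector $w\ge0$. Its edges are the $e$ with $w_e>0$ and its Laplacian is $L(w)=\sum_e w_eL_e$. With $\Pi=I-\frac1N\mathbf{11}^\top$, the connectedness constraint of \cite{sundin} is, for $0<\epsilon\le1$,
\begin{equation}\label{eq:conn}
L(w)\succeq\epsilon\Pi .
\end{equation}
Inequalities between vectors are element-wise, $d_+$ is the positive part of $d$ and $d_T$ is its restriction to an index set $T$. We use $\|\cdot\|_p$ for the $\ell_p$-norm and $\|\cdot\|$ for the spectral norm.

For $p\ge1$, \emph{noise of order $p$} means independent variables $\xi_e=U_e^{1/p}$ with $U_e$ uniform on $[0,1]$. They have density $pt^{p-1}$ on $[0,1]$, and $\E(1-\xi_e)=1/(p+1)$. More generally, a positive random variable is \emph{$p$-regular} if it has a density $f$ for which $t^{1-p}f(t)$ is non-increasing on $(0,\infty)$. Examples are $a\xi_e$ for any $a>0$, gamma variables of shape $p$, and, for $p=1$, exponential variables and uniform variables on $[0,a]$. Writing $t^{1-p}f(t)$ as a mixture of indicators of intervals $(0,a]$ shows that every $p$-regular variable is distributed as $a\xi_e$ with an independent random scale $a>0$.

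\subsection{Problem statement}

We consider learning problems of the form
\begin{equation}\label{eq:learn}
\min_{w\ge0}\ \sum_{e}c_ew_e+F(L(w)).
\end{equation}
The cost $c_e$ may be a squared distance between two signals, the price of a link or an $\ell_1$ weight. The function $F$ takes values in $\R\cup\{+\infty\}$ and is \emph{decreasing}, meaning that $F(L')\le F(L)$ whenever $L'\succeq L$. The main example equals $0$ when \eqref{eq:conn} holds and $+\infty$ otherwise. Other examples are $-\log\det(L+\frac1N\mathbf{11}^\top)$, the degree barrier $-\sum_i\log L_{ii}$ and the total effective resistance.

We ask how many edges an exact solution has. In the worst case all edges are needed. Indeed, with unit costs on all pairs and the constraint \eqref{eq:conn}, the only solution is $L=\epsilon\Pi$. As in smoothed analysis \cite{st}, we therefore let the costs be arbitrary but slightly perturbed. Our contributions are the following.
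\begin{enumerate}
\item For independent $p$-regular costs, all local minimizers of \eqref{eq:learn}, for all decreasing $F$ at once, have $O(p^2N)$ edges with overwhelming probability (Theorem~\ref{thm:learn}). The order is attained under the constraint \eqref{eq:conn} (Proposition~\ref{prop:lower}).
\item If a convex constraint leaves relative spectral slack $\gamma$ around a given graph, then one random linear objective selects a graph with $O(N/\gamma^2)$ edges (Theorem~\ref{thm:l1}).
\item We obtain edge bounds for randomized versions of the three problems listed in \cite{sundin}, see Table~\ref{tab}.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Randomization} & \textbf{Edges}\\
\hline
Consensus, keeping a fraction $1-\gamma$ of the gap & uniform $\ell_1$ weights & $O(N/\gamma^2)$\\
Smooth signals with unit degrees & noise of order $p\ge30\log N$ & $O(p^2N)$\\
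Graphical LASSO with penalty $\eta$ & noise in the penalties & $O(N\log^2N/\eta^2)$\\
\hline
\end{tabular}
\caption{Edge bounds for exact solutions. They hold for arbitrary data.}
\label{tab}
\end{table}

Sparse \emph{approximate} solutions are known to exist. Batson, Spielman and Srivastava \cite{bss} showed that every Laplacian has a $(1\pm\gamma)$ approximation with $O(N/\gamma^2)$ edges, and degrees can be preserved as well \cite{jrt,lww}. These results do not say what the optimization problem itself returns. Daitch, Kelner and Spielman \cite{dks} found exact solutions with at most $(M+1)N$ edges for data of dimension $M$, for a different objective and without a connectedness constraint. For exact solutions under \eqref{eq:conn}, we know of no earlier bound better than $O(N^2)$, even for independent uniform costs.

\section{Bounding the number of edges}

By duality, the edges of a solution correspond to tight inequalities in a system $\tr(L_eY)\le c_e$ with $Y\succeq0$. If $Y$ is the Gram matrix of points $y_i$, the system reads $\|y_i-y_j\|_2^2\le c_{ij}$ \cite{sbxd}. For generic costs and points in a fixed dimension, counting parameters shows that $O(N)$ inequalities can be tight. Here the dimension is unrestricted, and the count only gives $O(N^2)$. We replace it by a volume estimate.

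To cover two-sided constraints and equalities, we work in a more general setting. Fix positive semidefinite $n\times n$ matrices $B_1,\dots,B_m$, a subspace $\mathcal U\subseteq\R^m$ of dimension $q$, and numbers $p,\rho\ge1$. Let $\mathcal B(Y)=(\tr(B_eY))_{e\le m}$. A convex cone $\mathcal C\subseteq\R^m$ is \emph{admissible} if every $d\in\mathcal C$ can be written as
\begin{equation}\label{eq:adm}
\begin{gathered}
d=\mathcal B(Y_1)-\mathcal B(Y_2)+z,\qquad Y_1,Y_2\succeq0,\quad z\in\mathcal U,\\
\max\{\|\mathcal B(Y_1)\|_p,\ \|\mathcal B(Y_2)\|_p,\ \|z\|_p\}\le\rho\|d_+\|_p .
\end{gathered}
\end{equation}
Let $\xi$ be noise of order $p$. A \emph{contact set} is a set $\{e:d_e=\xi_e\}$ where $d\in\mathcal C$ and $d\le\xi$. The vectors $\xi$ for which a given set is contained in a contact set form a convex set, so the events below are Lebesgue measurable.

Put $\mathcal D=\{d\in\mathcal C:\|d_+\|_p\le1\}$ and $\mathcal D_T=\{d_T:d\in\mathcal D\}$. Let $\nu_T$ be the measure with density $\prod_{e\in T}pt_e^{p-1}$ on $(0,\infty)^T$, and define
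\[
V_j=j!\sum_{|T|=j}\nu_T(\mathcal D_T).
\]

\begin{lemma}[Maximal contact sets]\label{lem:max}
For $j\ge1$, the probability that some inclusion-maximal contact set has $j$ elements is at most $\exp(j)V_j$.
\end{lemma}

\begin{proof}
Suppose that $T$ is a maximal contact set, given by the vector $d$. Then every $d'\in\mathcal C$ with $d'_T=\xi_T$ satisfies $d'_e<\xi_e$ for all $e\notin T$. Otherwise, the first point on the segment from $d$ to $d'$ at which another inequality becomes tight would give a larger contact set.

Now fix $T$ with $|T|=j$ and condition on $\xi_T=t\in(0,1]^T$. Let
\[
\Lambda(t)=\inf\{\|d'_+\|_p^p:d'\in\mathcal C,\ d'_T=t\}.
\]
If no such $d'$ exists, then $\Lambda(t)=\infty$ and $T$ is not a contact set. Otherwise fix one. Since $\mathbb P(\xi_e>x)\le\exp(-x_+^p)$, the conditional probability that $T$ is a maximal contact set is at most
\[
\exp\Big(-\sum_{e\notin T}(d'_e)_+^p\Big)\le\exp(j-\Lambda(t)).
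\]
As $\mathcal C$ is a cone, $\{\Lambda<s\}\subseteq s^{1/p}\mathcal D_T$, and the latter set has measure $s^j\nu_T(\mathcal D_T)$. Hence
\[
\int\exp(-\Lambda)\,d\nu_T=\int_0^\infty\exp(-s)\,\nu_T\{\Lambda<s\}\,ds\le j!\,\nu_T(\mathcal D_T).
\]
Summing over $T$ proves the lemma.
\end{proof}

Conditioning on the tight costs follows the analysis of random linear programs by Dyer, Frieze and McDiarmid \cite{dfm}. There the size of a basis is known in advance, whereas here it is the quantity to be bounded.

We next bound $V_j$. The idea is that $O(r)$ Gaussian vectors describe any $d\in\mathcal D$ to relative accuracy about $\rho/\sqrt r$ in a typical coordinate, while carrying only $O(rn)$ bits of information. For $r$ of order $\rho^2p^2$, this accuracy is finer than the noise.

\begin{lemma}[Volume of the projections]\label{lem:vol}
Let $\mathcal C$ be admissible, $r=\lceil(35000\rho p)^2\rceil$ and $\kappa=rn+q\log(2\sqrt r)$. Then $V_j\le\exp(\kappa+j)\,60^{-j}$ for all $j\ge1$.
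\end{lemma}

\begin{proof}
We discard every index $e$ for which $B_e=0$ and the $e$'th coordinate vanishes on $\mathcal U$, since it contributes nothing to $V_j$. By restricting to the range of $\sum_eB_e$, we assume that this sum is positive definite. If the range is zero, the Gaussian vectors below are omitted.

\emph{Step 1: Two distributions.} The set $\mathcal Y=\{Y\succeq0:\|\mathcal B(Y)\|_p\le\rho\}$ is compact and convex. Let $Y_0\succ0$ maximize the determinant on it. First order optimality gives $\tr(Y_0^{-1}Y)\le n$ for all $Y\in\mathcal Y$. Let $Z$ be uniform on $\mathcal Z=\{z\in\mathcal U:\|z\|_p\le\rho\}$ and put $\phi_e=\E|Z_e|$. Then $\|\phi\|_p\le\rho$.

We consider samples consisting of independent vectors $g_{al}\in\R^n$, for $a\in\{1,2\}$ and $l\le r$, and $\hat z\in\mathcal U$. Under the reference distribution $P$, each $g_{al}$ is $\mathcal N(0,Y_0)$ and $\hat z$ is uniform on $2\mathcal Z$. Given $d\in\mathcal D$, take a representation \eqref{eq:adm}, so that $Y_1,Y_2\in\mathcal Y$ and $z\in\mathcal Z$. Under the distribution $Q=Q_d$, each $g_{al}$ is $\mathcal N(0,Y_0+Y_a)$ and $\hat z=z+Z/\sqrt r$. Each Gaussian vector contributes
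\[
\tfrac12\big(\tr(Y_0^{-1}Y_a)-\log\det(I+Y_0^{-1}Y_a)\big)\le n/2
\]
to the Kullback--Leibler divergence, and $\hat z$ contributes $q\log(2\sqrt r)$. Thus
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q\,\|\,P)\le\kappa .
\end{equation}

\emph{Step 2: A kernel.} The following functions of the sample do not depend on $d$:
\begin{gather*}
S_{ae}=\frac1r\sum_{l=1}^r g_{al}^\top B_eg_{al},\qquad
\hat d_e=S_{1e}-S_{2e}+\hat z_e,\qquad
\tau_e=\frac{S_{1e}+S_{2e}+\phi_e}{5\rho},\\
K(e,t)=\exp\Big(-\frac{1000\,p\,|t-\hat d_e|}{\tau_e}\Big),\qquad
\Xi=\sum_e\int_0^\infty K(e,t)\,pt^{p-1}dt .
\end{gather*}
Almost surely all $\tau_e$ are positive. Let $\sigma_a=\mathcal B(Y_0+Y_a)$, so that $\|\sigma_a\|_p\le2\rho$. Under $Q$,
\begin{equation}\label{eq:err}
\hat d_e-d_e=(S_{1e}-\sigma_{1e})-(S_{2e}-\sigma_{2e})+Z_e/\sqrt r .
\end{equation}
If $B_e\ne0$, diagonalizing the quadratic form shows that $S_{ae}/\sigma_{ae}$ is a convex combination of copies of $W=\chi^2_r/r$. Jensen's inequality gives $\E_Q(\sigma_{ae}/S_{ae})\ge1$ and $\E_Q(\sigma_{ae}/S_{ae})^2\le\E W^{-2}$. Therefore
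\[
\E_Q\Big(1-\frac{\sigma_{ae}}{S_{ae}}\Big)^2\le\frac{r^2}{(r-2)(r-4)}-1\le\frac9r .
\]
We divide the three terms of \eqref{eq:err} by $S_{1e}$, $S_{2e}$ and $\phi_e$ respectively, omitting terms that vanish identically. This gives
\[
\E_Q\frac{|\hat d_e-d_e|}{5\rho\,\tau_e}\le\frac{3+3+1}{\sqrt r}.
\]
By the choice of $r$,
\begin{equation}\label{eq:kernel}
\E_Q\log K(e,d_e)\ge-1\quad\text{for every }e .
\end{equation}

\emph{Step 3: The normalization.} Let $f_e=\max\{\hat d_e,\tau_e\}$. Every $t>0$ satisfies $t\le f_e+|t-\hat d_e|\le f_e\exp(|t-\hat d_e|/\tau_e)$. Hence
\[
\Xi\le\sum_e pf_e^{p-1}\,\frac{2\tau_e}{999p}\le\frac2{999}\sum_ef_e^p .
\]
Put $\bar\tau=(\sigma_1+\sigma_2+\phi)/(5\rho)$, so that $\|\bar\tau\|_p\le1$, and let
\[
\bar f_e=\max\{d_e+Z_e/\sqrt r,\ \bar\tau_e\},\qquad
\zeta_e=\frac{|S_{1e}-\sigma_{1e}|+|S_{2e}-\sigma_{2e}|}{\bar\tau_e}.
\]
Both $\hat d_e$ and $\tau_e$ are at most $\bar f_e(1+\zeta_e)$, so $f_e^p\le\bar f_e^{\,p}\exp(p\zeta_e)$. Moreover,
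\[
\sum_e\bar f_e^{\,p}\le(1+\rho/\sqrt r)^p+1\le3 .
\]
If $B_e=0$, then $\zeta_e=0$. Otherwise $\zeta_e/(5\rho)$ is at most a fixed convex combination of the two variables $|S_{ae}/\sigma_{ae}-1|$. Jensen's inequality and the standard bound $\E\exp(\lambda(W-1))\le\exp(2\lambda^2/r)$ for $|\lambda|\le r/4$ give
\[
\E_Q\exp(p\zeta_e)\le\E\exp(5\rho p|W-1|)\le2\exp(50\rho^2p^2/r)\le5/2 .
\]
Since $\zeta_e$ is independent of $Z$, we find that
\begin{equation}\label{eq:norm}
\E_Q\,\Xi\le15/999<1/60 .
\end{equation}

\emph{Step 4: Change of measure.} Define
\[
\pi(e_1,t_1,\dots,e_j,t_j)=\E_P\prod_{i=1}^j\frac{K(e_i,t_i)}{\Xi}.
\]
Summing $\pi$ over all ordered tuples $(e_1,\dots,e_j)$ and integrating against $\prod_ipt_i^{p-1}dt_i$ gives exactly $1$. Suppose that $t_i=d_{e_i}$ for all $i$ and some $d\in\mathcal D$. For positive $G$, Jensen's inequality gives $\log\E_PG\ge\E_Q\log G-\mathrm{KL}(Q\,\|\,P)$. Together with \eqref{eq:kl}, \eqref{eq:kernel} and \eqref{eq:norm}, this yields
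\[
\log\pi\ge-\kappa-j-j\log\E_Q\Xi\ge-\kappa-j+j\log60 .
\]
The tuples of this form with distinct indices have total measure $V_j$. Hence $V_j\exp(-\kappa-j)\,60^j\le1$.
\end{proof}

The proof combines three known devices: determinant maximization \cite{lewis}, Gaussian dimension reduction \cite{jl} and the change of measure used in PAC-Bayesian bounds \cite{catoni}. Short descriptions of Gram matrices were studied in \cite{ak}, and other volume estimates were recently used for sparsification in \cite{rr26}. The two lemmas give the central result.

\begin{theorem}[Linear bound on contacts]\label{thm:contact}
There is an absolute constant $C\ge1$ with the following property. Let $\mathcal C$ be admissible, let $\xi$ be noise of order $p$ and let
\[
k\ge C\big(\rho^2p^2n+q\log(2\rho p)\big).
\]
With probability at least $1-2^{-k}$, every contact set has fewer than $k$ elements.
\end{theorem}

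\begin{proof}
Choose $C$ so that the assumption implies $k\ge\kappa$. Every contact set lies in a maximal one. By Lemmas~\ref{lem:max} and~\ref{lem:vol}, and since $\exp(2)/60<1/8$, the probability of failure is at most
\[
\sum_{j\ge k}\exp(\kappa)\,8^{-j}\le\tfrac87\exp(k)\,8^{-k}\le2^{-k}.\qedhere
\]
\end{proof}

From now on, $C$ denotes this constant. The bound depends neither on the number $m$ of constraints nor on the conditioning of the matrices.

\begin{corollary}[Tight inequalities]\label{cor:tight}
Let $c_1,\dots,c_m$ be independent and $p$-regular, and let $k\ge Cp^2n$. With probability at least $1-2^{-k}$, every $Y\succeq0$ with $\mathcal B(Y)\le c$ has equality in fewer than $k$ coordinates.
\end{corollary}

\begin{proof}
Write $c_e=a_e\xi_e$, condition on the scales $a_e$ and replace $B_e$ by $B_e/a_e$. The cone $\{\mathcal B(Y):Y\succeq0\}$ is admissible with $\rho=1$ and $q=0$.
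\end{proof}

We now return to graphs.

\begin{theorem}[Sparsity of learned graphs]\label{thm:learn}
Let the costs $c_e$ be independent and $p$-regular, and let $k\ge Cp^2N$. With probability at least $1-2^{-k}$, the following holds for all decreasing $F$ simultaneously. Every local minimizer of \eqref{eq:learn} with finite objective value has fewer than $k$ edges.
\end{theorem}

\begin{proof}
Let $w$ be such a local minimizer. Then $w$ solves
\[
\min\{c^\top w':w'\ge0,\ L(w')\succeq L(w)\},
\]
since a small step towards a cheaper $w'$ would decrease the objective of \eqref{eq:learn}. On the range of $\sum_eL_e$, this semidefinite program is strictly feasible. Strong duality and complementary slackness give $Y\succeq0$ with $\tr(L_eY)\le c_e$ for all $e$, and with equality whenever $w_e>0$. We apply Corollary~\ref{cor:tight} with $B_e=L_e$. Its event does not depend on $F$.
\end{proof}

For independent uniform or exponential costs with arbitrary scales, the cheapest graph satisfying \eqref{eq:conn} thus has $O(N)$ edges. The function $F$ need not be convex, and it may be tuned after the costs have been observed.

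For given costs $\bar c_e>0$, the noise can be added on purpose. Let $0<\gamma\le1$ and take $c_e=\bar c_e\xi_e$ with $p=3\log N/\log(1+\gamma)$. With probability at least $1-1/N$, all $\xi_e$ lie in $[1/(1+\gamma),1]$. The perturbed problem under \eqref{eq:conn} then returns a graph that satisfies the constraint exactly and whose original cost is at most $1+\gamma$ times the optimum. By Theorem~\ref{thm:learn}, it has $O(N\log^2N/\gamma^2)$ edges with overwhelming probability.

When a reference graph is available, the logarithms can be removed and the constraint need not be monotone.

\begin{theorem}[Randomly weighted $\ell_1$ minimization]\label{thm:l1}
Let $\bar w_e>0$ for all $e\in\mathcal E$, let $0<\gamma\le1$ and let $H$ be a matrix of rank $q$. Let $\mathcal S$ be the set of all $w\in\R^m$, with entries of either sign, such that
\[
Hw=H\bar w,\qquad(1-\gamma)L(\bar w)\preceq L(w)\preceq(1+\gamma)L(\bar w).
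\]
Let $U_e$ be independent and uniform on $[0,1]$, and let $k\ge C(9N/\gamma^2+q\log(6/\gamma))$. With probability at least $1-2^{-k}$, for every convex set $\mathcal K\supseteq\mathcal S$, every solution of
\begin{equation}\label{eq:l1}
\min\Big\{\sum_eU_e\,w_e/\bar w_e:\ w\in\mathcal K,\ w\ge0\Big\}
\end{equation}
has fewer than $k$ edges.
\end{theorem}

\begin{proof}
We use the coordinates $s_e=w_e/\bar w_e$ throughout. On the range of $\bar L=L(\bar w)$, put $B_e=\bar w_e\bar L^{-1/2}L_e\bar L^{-1/2}$, so that $\sum_eB_e=I$. Let $\mathcal U$ be the row space of $H\,\mathrm{diag}(\bar w)$. Then
\[
\mathcal S=\Big\{\mathbf1+x:\ x\in\mathcal U^\perp,\ \Big\|\sum_ex_eB_e\Big\|\le\gamma\Big\}.
\]
Let $\mathcal C=\{d:d^\top s\ge0\text{ for all }s\in\mathcal S\}$. We first show that $\mathcal C$ is admissible with $p=1$ and $\rho=3/\gamma$. For $d\in\mathcal C$ we have $0\le d^\top\mathbf1\le\|d_+\|_1$, and hence $\|d\|_1\le2\|d_+\|_1$. By the symmetry of $\mathcal S$ about $\mathbf1$,
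\[
|d^\top x|\le\gamma^{-1}\|d_+\|_1\Big\|\sum_ex_eB_e\Big\|\quad\text{for all }x\in\mathcal U^\perp .
\]
The Hahn--Banach theorem gives a symmetric $Y$ of trace norm at most $\|d_+\|_1/\gamma$ such that $d^\top x=\mathcal B(Y)^\top x$ on $\mathcal U^\perp$. Thus $z=d-\mathcal B(Y)\in\mathcal U$. Let $Y_1$ and $Y_2$ be the positive and negative parts of $Y$. Then $\|\mathcal B(Y_a)\|_1=\tr Y_a$ and $\|z\|_1\le(2+1/\gamma)\|d_+\|_1$, which proves \eqref{eq:adm}.

Next, let $s^*$ solve \eqref{eq:l1}. The point $\mathbf1$ belongs to $\mathcal K$ and to the interior of the non-negative orthant. The sum rule for normal cones \cite[Cor.~23.8.1]{rockafellar} therefore gives a vector $d\le U$ with $d_e=U_e$ whenever $s_e^*>0$, and with $d^\top s\ge d^\top s^*$ for all $s\in\mathcal K$. Since $d^\top s^*=U^\top s^*\ge0$, we have $d\in\mathcal C$. The edges of $s^*$ thus lie in a contact set, and Theorem~\ref{thm:contact} applies.
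\end{proof}

The closest earlier result is due to Eldan and Singh \cite{es}. They showed that maximizing a random linear function over the intersection of a cube with a large symmetric convex body puts a constant fraction of the coordinates at the boundary. Sparsifiers based on such partial colorings remove a constant fraction of the edges and then repeat \cite{rr20,jrt,lww,vaughn}. Theorem~\ref{thm:l1} with $\mathcal K=\mathcal S$ goes from any number of edges to $O(N/\gamma^2)$ with one linear objective, when $q=O(N)$. This order is optimal already for the complete graph \cite{sritre}, and our proof uses no sparsification theorem.

Theorems~\ref{thm:learn} and~\ref{thm:l1} give conditions of the kind sought in \cite{cpw}, with non-negative random costs. Both remain valid, with the same proofs, when the $L_e$ are replaced by arbitrary positive semidefinite $N\times N$ matrices.

\section{Applications}

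\subsection{The consensus problem}

A consensus matrix is a symmetric matrix $A\ge0$ with $A\mathbf1=\mathbf1$. Its convergence factor is $\mu(A)=\|A-\frac1N\mathbf{11}^\top\|$ \cite{bdx}. It was shown in \cite{sundin} that minimizing $\mu(A)+\eta\,\tr(I-A)$ disconnects the graph once $\eta>1/(N-1)$. A common alternative to a plain $\ell_1$ penalty is to reweight it by the reciprocals of a previous solution \cite{cwb}. With random factors, one such step is enough.

\begin{proposition}[Sparse consensus in one step]
Let $\bar A$ be a consensus matrix with $\mu(\bar A)<1$, for example the fastest one on a given network, and let $0<\gamma<1$. Minimize $\sum_eU_eA_e/\bar A_e$ over the consensus matrices $A$ that use only edges of $\bar A$ and satisfy
\[
1-\mu(A)\ge(1-\gamma)(1-\mu(\bar A)).
\]
Every solution is connected. With probability at least $1-2^{-N}$, every solution has fewer than $36CN/\gamma^2$ edges.
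\end{proposition}

\begin{proof}
Connectedness follows from $\mu(A)<1$. Write $A=I-L(w)$ and $\bar L=I-\bar A$. Apart from $w\ge0$, the constraints are $L_{ii}\le1$ and $\|\Pi-L\|\le1-(1-\gamma)(1-\mu(\bar A))$. They define a convex set $\mathcal K$, and they hold whenever $(1-\gamma)\bar L\preceq L\preceq\bar L$. We apply Theorem~\ref{thm:l1} with $q=0$, slack $\gamma/2$ and reference weights $\bar A_e/(1+\gamma/2)$.
\end{proof}

\subsection{Signal processing on graphs}

Given time series $x_1,\dots,x_N\in\R^M$, let $\bar c_{ij}=\|x_i-x_j\|_2^2/M$. The learning problem of \cite{sundin} is the case $c=\bar c$ of
\begin{equation}\label{eq:spg}
\begin{aligned}
\min_A\quad&\sum_{i<j}c_{ij}A_{ij}\\
\text{subject to}\quad&I-A\succeq\epsilon\Pi,\quad A=A^\top\ge0,\quad A_{ii}=0,\quad A\mathbf1=\mathbf1 .
\end{aligned}
\end{equation}
The degree equalities are not monotone, so Theorem~\ref{thm:learn} does not apply directly. However, they fix the total weight at $N/2$. Adding a constant to all costs therefore leaves the solutions unchanged, and it can absorb the degree multipliers.

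\begin{proposition}[Sparse graphs from smooth signals]\label{prop:spg}
Let $N\ge3$, $0<\epsilon\le1/2$ and $0\le\bar c_{ij}\le R$ with $R>0$. Let $\xi$ be noise of order $p\ge30\log N$ and put $c_{ij}=(\bar c_{ij}+9R)\xi_{ij}$. With probability at least $1-1/N$, every solution of \eqref{eq:spg} has fewer than $Cp^2N$ edges, and its cost under $\bar c$ exceeds the minimum by at most $15RN\log N/p$.
\end{proposition}

\begin{proof}
With probability at least $1-1/(2N)$, all $\xi_{ij}$ are at least $N^{-3/p}\ge1-3\log N/p\ge0.9$. Then $0\le\bar c_{ij}+9R-c_{ij}\le30R\log N/p$, which gives the cost bound. Also, $b_{ij}=c_{ij}-8R$ lies in $[0,2R]$.

Let $A$ be a solution. It is also optimal for the costs $b$. The uniformly weighted complete graph is strictly feasible on $\mathbf1^\perp$. Hence there are multipliers $u\in\R^N$ and $Y\succeq0$ with $Y\mathbf1=0$, $AY=(1-\epsilon)Y$ and
\begin{equation}\label{eq:kkt}
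\tr(L_{ij}Y)+u_i+u_j\le b_{ij}\quad(i\ne j),
\end{equation}
with equality on the edges of $A$. With $v_i=u_i+Y_{ii}$, the left side equals $v_i+v_j-2Y_{ij}$. Multiplying by $A_{ij}$ and summing over $j$ gives
\[
v_i+(Av)_i=\sum_{j\ne i}A_{ij}b_{ij}+2(1-\epsilon)Y_{ii}\ge Y_{ii}.
\]
Thus $\sum_iv_i\ge0$ and $u_i\ge-(Av)_i$. Summing \eqref{eq:kkt} over all $j\ne i$ gives
\[
(N-2)v_i+\sum_jv_j+2Y_{ii}\le2R(N-1).
\]
So $v_i\le4R$ for all $i$, and therefore $u_i\ge-4R$. The matrix $Y'=Y+\mathrm{diag}(u+4R\mathbf1)$ is then positive semidefinite. It satisfies $\tr(L_{ij}Y')\le c_{ij}$, with equality on the edges of $A$. Corollary~\ref{cor:tight} gives the edge bound, except with probability at most $2^{-N}\le1/(2N)$.
\end{proof}

One may instead solve \eqref{eq:spg} without noise and use the solution as $\bar w$ in Theorem~\ref{thm:l1}, with $H$ fixing the degrees and the objective. This gives $O(N/\gamma^2)$ edges, unit degrees, exactly the same smoothness and a Fiedler value of at least $(1-\gamma)\epsilon$.

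\subsection{The graphical LASSO}

For a sample correlation matrix $\hat R$, the graphical LASSO \cite{glasso} with symmetric penalties $\eta_{ij}>0$ is
\begin{equation}\label{eq:glasso}
\min_{A\succ0}\ \tr(\hat RA)-\log\det A+\sum_{i\ne j}\eta_{ij}|A_{ij}| .
\end{equation}
Here the weights have unknown signs. We bound the number of edges without any model for the data.

\begin{proposition}[Sparsity of the graphical LASSO]
Let $0<\eta\le1$, $\sigma=\eta/(4\log N)$ and $\eta_{ij}=\eta-\sigma\theta_{ij}$, where the $\theta_{ij}$, $i<j$, are independent standard exponential variables. With probability at least $1-1/N$, all $\eta_{ij}$ are positive and the solution of \eqref{eq:glasso} has fewer than $2C(1+3/\sigma)^2N$ edges.
\end{proposition}

\begin{proof}
Some penalty fails to be positive with probability at most $1/(2N^2)$. Otherwise, the optimality conditions for $Y=A^{-1}$ are $Y_{ii}=1$ and $|Y_{ij}-\hat R_{ij}|\le\eta_{ij}$, with equality on the edges. For each sign $s=\pm1$ we thus have
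\[
\tfrac12(\delta_i+s\delta_j)^\top Y(\delta_i+s\delta_j)\le c^s_{ij}:=1+s\hat R_{ij}+\eta_{ij},
\]
and every edge is tight for one of the signs. Fix $s$ and condition on all $c^s_{ij}$ being positive. These variables remain independent, and each has density proportional to $\exp(t/\sigma)$ on an interval $(0,a]$ with $a\le3$. They are therefore $p$-regular for $p=1+3/\sigma$. By Corollary~\ref{cor:tight}, the probability that all $c^s_{ij}$ are positive and $Cp^2N$ inequalities can be tight at once is at most $2^{-p^2N}$. A union bound completes the proof.
\end{proof}

\section{Lower bounds}

We finally show that the noise cannot be omitted and that the dependence on its size in Theorem~\ref{thm:learn} is optimal.

\subsection{Unperturbed data}

Let $N=2M\ge4$ and divide the nodes into $M$ pairs. Give both nodes of the $l$'th pair the $l$'th unit vector of $\R^M$ as their time series, and let $X=[x_1,\dots,x_N]$. For $c=\bar c$, the objective of \eqref{eq:spg} is $\tr(XLX^\top)/M$, where $L=I-A$. Every feasible graph satisfies $XLX^\top\succeq\epsilon X\Pi X^\top$. Equality is attained by the feasible Laplacian
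\[
L=\epsilon\Pi+(1-\epsilon+\epsilon/N)\sum_{e\text{ a pair}}L_e .
\]
Hence every solution has $XLX^\top=\epsilon X\Pi X^\top$. All off-diagonal entries of this matrix are negative, so any two pairs are joined by an edge. Every solution thus has at least $\binom{N/2}{2}$ edges, however small $\epsilon>0$ is.

\subsection{Perturbed costs}

We use Friedman's theorem \cite{friedman,bordenave} in the following form. For fixed $D\ge3$ and all large even $N$, there is a simple $D$-regular graph on $N$ nodes whose adjacency matrix has norm at most $2\sqrt D$ on $\mathbf1^\perp$.

\begin{proposition}[Optimality of the edge bound]\label{prop:lower}
Fix $p\ge10^4$. Let $\mathcal E$ be the edge set of such a graph with $D=\lfloor p^2/48\rfloor$, and let the costs be noise of order $p$. With probability tending to $1$ as $N\to\infty$, every minimizer of $c^\top w$ subject to $w\ge0$ and \eqref{eq:conn} has more than $10^{-8}p^2N$ edges.
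\end{proposition}

\begin{proof}
By scaling, we take $\epsilon=1$. Put $x=1/\sqrt D$ and $\alpha=1/512$, so that $2x\le\alpha$. The constant weight $1/(D-2\sqrt D)$ is feasible and $c\le\mathbf1$. The minimum cost is therefore at most
\begin{equation}\label{eq:upper}
\frac N{2(1-2x)}.
\end{equation}

Write $c_e=\exp(-\theta_e/p)$ with standard exponential $\theta_e$. Call node $i$ \emph{good} if $\sum_{e\ni i}\theta_e^2\le p^2/16$. This sum has mean $2D$ and variance $20D$, and $p^2/16\ge3D$. By Chebyshev's inequality, a node fails to be good with probability at most $20/D<x$. These events are independent for non-adjacent nodes. By Chebyshev's inequality again, at least $(1-x)N$ nodes are good with probability tending to $1$. Assume that this holds.

Let $w$ be feasible with at most $\alpha^2DN/2$ edges. At most $\alpha N$ nodes have more than $\alpha D$ neighbors in $w$. By the eigenvalue bound, any set of such nodes induces average degree at most $\alpha D+2\sqrt D\le2\alpha D$. Every induced subgraph of $w$ therefore has a node of degree at most $2\alpha D$. Removing such nodes one at a time, we orient the edges of $w$ with all out-degrees at most $2\alpha D$.

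Put $a_e=2(4x+\theta_e/p)$. For a good node $i$, let $y_i$ be the unit vector in the direction of $\delta_i+\sum_{i\to j}a_{ij}\delta_j$. For the other nodes, let $y_i=0$. A good node satisfies
\[
\sum_{i\to j}a_{ij}^2\le8\,(16x^2\cdot2\alpha D+1/16)=1 .
\]
If an edge $e=\{i,j\}$ of $w$ has two good ends, then $y_i^\top y_j\ge a_e/2$, and so
\[
\|y_i-y_j\|_2^2\le2(1-4x-\theta_e/p)\le2(1-4x)c_e .
\]
If exactly one end is good, then $c_e\ge3/4$ and $\|y_i-y_j\|_2^2=1\le2(1-4x)c_e$. If neither end is good, the distance is zero. Each coordinate of $\sum_iy_i$ lies in $[0,D+1]$. The constraint \eqref{eq:conn} now gives
\[
2(1-4x)\,c^\top w\ge\sum_i\|y_i\|_2^2-\frac1N\Big\|\sum_iy_i\Big\|_2^2\ge(1-x)N-(D+1)^2 .
\]
Since $(1-x)(1-2x)>1-4x$, the cost of $w$ exceeds \eqref{eq:upper} for large $N$. Every minimizer thus has more than $\alpha^2DN/2\ge10^{-8}p^2N$ edges.
\end{proof}

\section{Conclusion}

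A convex connectedness constraint can force a learned graph to be dense. We showed that this behavior disappears under independent noise in the edge costs. For noise of order $p$, exact solutions have $O(p^2N)$ edges for every monotone connectivity requirement, and this order cannot be improved. When a constraint has spectral slack around a known graph, one random linear objective reaches the optimal size of a spectral sparsifier. Convex optimization alone can therefore produce graphs that are both sparse and connected. The results concern noise that is independent across edges and do not cover noise added to the signals themselves. The constant $C$ obtained from the proof is large, and we have not tried to optimize it.

\end{document}
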